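# A Stochastic Maximum Principle for Infinite Horizon Control Problems with Running Maximum Cost and Transversal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary optimality conditions are derived for the minimization of the expected discounted maximum of a controlled diffusion. The data are smooth and satisfy a growth condition, and the maximum starts from a positive level. The noise is transversal to the level sets of the cost when the optimal trajectory is near its running maximum. The diffusion matrix may be controlled and degenerate, and the control set need not be convex. We prove a maximum principle of Peng's type whose second-order adjoint contains a new term, a sum over the excursions below the running maximum. The proof rests on second-order bounds for the expected maximum of a perturbed Itô process. Examples show that the new term cannot be multiplied by a constant smaller than one, and that without transversality no finite second-order adjoint need exist.

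## 1. Introduction

We look for the conditions satisfied by an optimal control of the problem

$$
(1.1)\quad
\begin{cases}
\displaystyle \vartheta(x,y)=\inf_u J(u),\qquad J(u):=\mathbb E\Big[y\vee\sup_{t\ge0}e^{-\lambda t}g(X_t)\Big],\\
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t,\qquad X_0=x\in\mathbb R^d .
\end{cases}
$$

Here $B$ is an $n$-dimensional Brownian motion, $u$ takes values in a compact set $U$, and $\lambda>0$.

For deterministic systems, both classical approaches to supremum costs are available. The Hamilton-Jacobi-Bellman (HJB) equation is due to Barron and Ishii [5], and the Pontryagin principle to Barron [3].

For diffusions, the theory has been built on dynamic programming; see [12, 17] for solvable models and [4, 2, 6] for finite horizon problems. Kröner, Picarelli and Zidani [13] characterize $\vartheta$, for bounded $g$, by an HJB equation with an oblique derivative condition, and they approximate it on a grid. To our knowledge, the literature has no counterpart for (1.1) of Peng's principle [16], which is the form taken by Pontryagin's principle when $\sigma$ is controlled and $U$ is not convex. Recent extensions of that principle, such as [20, 19, 11], concern integral and terminal costs.

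The obstruction is one of second order. Changing the volatility during a time $\varepsilon^2$ moves the trajectory by $\varepsilon$, so the cost must be expanded twice. The maximum of a path is not twice differentiable. Its curvature appears only after averaging, and comes from paths with two almost equal peaks. For Brownian motion, Trevisan [22] showed that the second Malliavin derivative of the maximum is a singular measure. Under an optimal control, which is merely measurable, neither Malliavin calculus nor an explicit law is available.

In this work we identify the missing curvature. Let $G_t=e^{-\lambda t}g(X_t)$, let $Y$ be its running maximum started at $y$, and let $r_t$ be the conditional probability that $Y_t$ is never exceeded. Let $\kappa^+$ be the upper envelope of $r/(Y-G)$, and let $v_{t,s}$ be the derivative of $G_s$ with respect to $X_t$. Suppose that $y>0$ and that the smoothness, growth and transversality conditions (H1)–(H3) below hold. Theorem 3.3 states that Peng's inequality holds once the matrix

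$$
(1.2)\qquad \mathbb E\Big[\sum_{(s,s')}\kappa^+_{s'}\,(v_{t,s'}-v_{t,s})^{\otimes2}\,\Big|\,\mathcal F_t\Big]
$$

is added to the usual second-order adjoint. The sum runs over the completed excursions of $G$ below $Y$. No regularity of the control or of $\vartheta$ is assumed. If $g$ is bounded, or if $b$ and $\sigma$ are, every $\lambda>0$ is allowed.

Several tools come from elsewhere. The process $1-r$ is Azéma's supermartingale [1] for the time of the maximum. We use Tanaka's comparison of two Skorokhod problems [21], keeping the term that is usually discarded because of its sign. Excursions are known to govern first derivatives of reflected flows [9, 7]. Our variations involve time changes and rotations of the noise, as do Krylov's quasiderivatives [14].

Section 2 gives the assumptions, and Section 3 defines the adjoint processes and states the principle. The expected maximum is expanded in Section 4, and the principle is proved in Section 5. Section 6 contains the two examples.

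## 2. Formulation of the problem

A control consists of a filtered probability space satisfying the usual conditions, an $(\mathcal F_t)$-Brownian motion $B$, and a progressive $U$-valued process. We fix $x$ and $y$ with

$$y>0,\qquad y\ge g(x).$$

The choice $y=g(x)$ gives the original problem of [13] at the points where $g$ is positive. The following conditions are in force throughout.

**(H1)** The functions $b,\sigma$ are continuous and of class $C^2$ in $x$. Their $x$-derivatives of order one and two are bounded and continuous on $\mathbb R^d\times U$. The function $g$ is $C^3$, with bounded derivatives of order one to three.

**(H2)** Either $g$ is bounded, or $\sigma$ is bounded and $x\cdot b(x,u)\le\lambda_0|x|^2+C_0$ for some $\lambda_0<\lambda$.

A *relaxed trajectory* is a solution, started at $x$, of the martingale problem in which $(b,\sigma\sigma^T)$ is averaged against a progressive process of probability measures on $U$. The chattering theorem says that, under (H1), its law on each $C([0,T];\mathbb R^d)$ is a weak limit of laws of ordinary controlled trajectories. See [10], and [15] for coefficients of linear growth.

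We call a process $R$ *moderate* if for every $k\ge1$ there is $C_k$ such that

$$\Big\|\sup_{s\le t}|R_s|\Big\|_{L^k}\le C_ke^{C_kt},\qquad t\ge0 .$$

Products, time integrals and Brownian integrals of moderate processes are moderate. Splitting according to the integer part of $\zeta$ gives the following fact, which also holds uniformly for families:

$$
(2.1)\qquad R\text{ moderate and }\mathbb Ee^{k\zeta}<\infty\ \ \forall k\quad\Longrightarrow\quad\sup_{s\le\zeta}|R_s|\in L^k\ \ \forall k .
$$

**Lemma 2.1.** *For a relaxed trajectory $X$, let $\zeta=\sup\{t:e^{-\lambda t}g(X_t)\ge y/2\}$, with $\sup\emptyset=0$. Then $\mathbb Ee^{k\zeta}\le C_k$ for all $k$, uniformly in $X$. The cost of $X$ is at least $\vartheta(x,y)$.*

*Proof.* By (H1), relaxed trajectories are uniformly moderate. If $g$ is bounded, so is $\zeta$. Otherwise fix $\lambda_1\in(\lambda_0\vee0,\lambda)$. Itô's formula for $(1+|X|^2)^{k/2}$ gives $\mathbb E|X_j|^k\le C_ke^{k\lambda_1j}$, and the same bound follows for the supremum over $[j,j+1]$. Chebyshev's inequality then gives $\mathbb P(\zeta>j)\le C_ke^{-k(\lambda-\lambda_1)j}$ for every $k$.

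By (2.1), the cost truncated at time $T$ therefore converges to the full cost, uniformly in $X$. The last assertion follows from the chattering theorem and the moment bounds. □

From now on $\bar u$ is a fixed control with trajectory $X$. We write $\bar\sigma_t=\sigma(X_t,\bar u_t)$ and

$$
G_t=e^{-\lambda t}g(X_t),\qquad Y_t=y\vee\max_{s\le t}G_s,\qquad Z_t=Y_t-G_t .
$$

The transversality condition concerns this control only.

**(H3)** There are $\delta_0\in(0,y/2]$, $k_0>2$ and a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ such that

$$|\bar\sigma_t^TDg(X_t)|\ge\chi(X_t)\qquad dt\otimes\mathbb P\text{-a.e. on }\{Z\le\delta_0\},$$

and $\varrho:=\inf\{\chi(X_t):Z_t\le\delta_0\}$ satisfies $\mathbb E\varrho^{-k_0}<\infty$, with $\inf\emptyset=1$.

**Remark 2.2.** (i) If $|\sigma(\cdot,u)^TDg|\ge c>0$ on $\{g\ge y/2\}$ for all $u$, then every control satisfies (H3). This condition involves a single direction, so $\sigma$ may have rank one in any dimension. It is meant for unbounded $g$.

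(ii) Condition (H3) also allows critical points, and hence bounded $g$. Suppose that $\{g\ge y/2\}$ is compact and that the critical points $x_i$ in this set are nondegenerate and different from $x$. Suppose that $a=\sigma\sigma^T$ is uniformly elliptic, with $\operatorname{Tr}a\ge(4+c)\|a\|_{\rm op}$. For $2<k<2+c$, the generator applied to $|\cdot-x_i|^{-k}$ is bounded above. Hence $\mathbb P(\inf_{t\le\zeta}|X_t-x_i|\le\rho)\le C\rho^k$, and every control satisfies (H3).

(iii) The cost is unchanged if $g$ is replaced by $\psi\circ g$, where $\psi$ is smooth, nondecreasing, constant below $y/4$ and equal to the identity above $y/2$. In this way (H1) accommodates $g(x)=|x|$.

## 3. Adjoint processes and the maximum principle

### 3.1. The time of the maximum

Set

$$
\tau=\inf\{t:Y_t=Y_\infty\}\le\zeta,\qquad r_t=\mathbb P(\tau\le t\mid\mathcal F_t),\qquad \mathcal Z=\{t:Z_t=0\},
$$

where $r$ is taken càdlàg. Let $A$ be the dual predictable projection of $1_{\{0<\tau\le t\}}$, so that $r-A$ is a martingale. Since $Z_\tau=0$ on $\{\tau>0\}$, the measure $dA$ is carried by $\mathcal Z$.

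Let $\ell(t)$ be the largest point of $(\mathcal Z\cup\{0\})\cap[0,t]$. Let $\mathcal E$ be the set of bounded connected components $(s,s')$ of $\{t>0:Z_t>0\}$.

**Lemma 3.1.** *Under (H3), the following hold almost surely.*

*(a) The set $\mathcal Z$ has Lebesgue measure zero.*

*(b) If $Z_t>0$, then either $G<y$ on $[0,t]$, or $Y_t>y$ and $\ell(t)$ is the only maximum point of $G$ on $[0,t]$.*

*(c) For all $t$ we have $r_t\le\Lambda Z_t$, where $\Lambda\in L^k$ for some $k>1$.*

*Proof.* (a) The occupation formula gives $\int1_{\mathcal Z}\,d\langle Z\rangle=0$, while $d\langle Z\rangle_t\ge e^{-2\lambda t}\varrho^2dt$ on $\mathcal Z$.

(b) For rational $s\ge0$ let $\theta_s=\inf\{t\ge s:Z_t=0\}$. Just after $\theta_s$, the drift of $G$ is bounded and its volatility is bounded below. By a time change and the law of the iterated logarithm, $Y$ increases immediately after each finite $\theta_s$. Taking $s=0$ shows that $Y_t>y$ if $\mathcal Z$ meets $[0,t)$. If $s_1<s_2<t$ were two maximum points, a rational $s\in(s_1,s_2)$ would give $\theta_s\le s_2$. This is impossible, because $Y$ is constant on $[s_1,t]$.

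(c) Fix $t$ and work conditionally on $\mathcal F_t$, on the event $\{Z_t<\delta_0\}$. Let $L\ge1$ be a Lipschitz constant of $\chi$. Choose $K=C(1+|X_t|^2)\ge1$ bounding the absolute drifts of $G_s$ and $|X_s-X_t|^2$ while $|X_s-X_t|\le1$. Put

$$
\rho=\frac{\chi(X_t)}{2L},\qquad \mu=\frac1{\delta_0}+\frac{64Ke^{2\lambda(t+1)}}{\chi(X_t)^2},\qquad\varphi(z)=\frac{1-e^{-\mu z}}{\mu}.
$$

For $\delta>0$ let $z_s=Y_t+\delta-G_s$. Let $\theta$ be the first time $s\ge t$ at which one of the conditions

$$0<z_s<1/\mu,\qquad |X_s-X_t|<\rho,\qquad s<t+1$$

fails. On $[t,\theta)$ we have $Z_s\le z_s\le\delta_0$, so the squared volatility of $G$ is at least $e^{-2\lambda(t+1)}\chi(X_t)^2/4$. The drift of $\varphi(z_s)$ is therefore at most $e^{-\mu z_s}(K-8K)\le-2K$. It follows that

$$\varphi(z_s)+|X_s-X_t|^2+(s-t)$$

is a nonnegative supermartingale on $[t,\theta]$. Its initial value is at most $Z_t+\delta$.

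On $\{\tau\le t\}$ the process $z$ never vanishes, so the final value is at least $\min(1/(2\mu),\rho^2)$. Letting $\delta\to0$ gives $r_t\le\max(2\mu,\rho^{-2})Z_t$. Note that $Z_t<\delta_0$ implies $t\le\zeta$, and that $r_t\le Z_t/\delta_0$ otherwise. We may thus take

$$\Lambda=C\varrho^{-2}e^{2\lambda\zeta}\Big(1+\sup_{s\le\zeta}|X_s|^2\Big).$$

By (2.1), $\Lambda\in L^k$ for $k<k_0/2$. Right-continuity extends the bound from rational $t$ to all $t$. □

By (a), we can define for every $t\ge0$

$$
\kappa_t^+=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{r_s}{Z_s}:|s-t|<\delta,\ Z_s>0\Big\},
$$

and $\kappa^-_t$ likewise with an infimum. Rational $s$ suffice, so these processes are measurable. The paths of $\kappa^+$ are upper semicontinuous, those of $\kappa^-$ are lower semicontinuous, and

$$
(3.1)\qquad0\le\kappa^-\le\kappa^+\le\Lambda,\qquad\kappa^-Z\le r\le\kappa^+Z .
$$

### 3.2. The adjoint processes

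Denote by $b_x$ and $\sigma^j_x$ the Jacobians of $b$ and of the columns of $\sigma$ at $(X_t,\bar u_t)$. Let

$$d\Phi=b_x\Phi\,dt+\sum_j\sigma_x^j\Phi\,dB^j,\qquad\Phi_0=I .$$

Both $\Phi$ and $\Phi^{-1}$ are moderate. Define

$$
\Phi_{t,s}=\Phi_s\Phi_t^{-1},\qquad\gamma_s=e^{-\lambda s}Dg(X_s),\qquad v_{t,s}=1_{\{t<s\}}\Phi_{t,s}^T\gamma_s .
$$

The first-order adjoint is

$$p_t=\mathbb E[v_{t,\tau}\mid\mathcal F_t].$$

We shall enlarge the space by taking its product with an independent $n$-dimensional Brownian motion $B'$. This does not change $r$, $A$, $\kappa^\pm$ or $p$.

**Lemma 3.2.** *The process $p$ is a semimartingale, and $d\langle p,B^j\rangle=q^jdt$ for a matrix process $q=(q^1,\dots,q^n)$. The $L^k$ norms of $\int_i^{i+1}(|p|^2+|q|^2)\,dt$ decay faster than any exponential in $i$. If $F,H,H'$ are moderate and*

$$d\Xi=(b_x\Xi+F)\,dt+\sum_j(\sigma^j_x\Xi+H^j)\,dB^j+H'dB',\qquad\Xi_0=0,$$

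*then*

$$
(3.2)\qquad\mathbb E[\gamma_\tau\cdot\Xi_\tau]=\mathbb E\int_0^\infty\big(p\cdot F+\operatorname{Tr}[q^TH]\big)\,dt .
$$

*Proof.* Put $N_s=\Phi_s^T\gamma_s$ and $\pi_t=\Phi_t^Tp_t=\mathbb E[N_\tau1_{\{\tau>t\}}\mid\mathcal F_t]$. Then $\pi+\int N\,dA$ is a martingale, so

$$d\pi=-N\,dA+\sum_jh^jdB^j+dM^\perp$$

with $M^\perp$ orthogonal to $B$ and $B'$.

By Lemma 2.1 and (2.1), $\|N_\tau1_{\{\tau>i\}}\|_{L^k}$ decays faster than any exponential. The same holds for $\sup_{t\ge i}|\pi_t|$ by Doob's inequality, and for $\int_{(i,\infty)}|N|\,dA$ because dual predictable projection is bounded in $L^k$ [8, Chapter VI]. The Burkholder-Davis-Gundy inequality gives the same decay for $\int_i^\infty|h|^2dt$. The product rule yields $q^j=\Phi^{-T}h^j-(\sigma_x^j)^Tp$, and the bounds on $p$ and $q$ follow.

The process $\tilde\Xi=\Phi^{-1}\Xi$ satisfies

$$d\tilde\Xi=\Phi^{-1}\Big[\Big(F-\sum_j\sigma_x^jH^j\Big)dt+H\,dB+H'dB'\Big].$$

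Moreover $\mathbb E[\gamma_\tau\cdot\Xi_\tau]=\mathbb E\int N\cdot\tilde\Xi\,dA$ and $\mathbb E[\pi_t\cdot\tilde\Xi_t]\to0$ as $t\to\infty$. The product rule for $\pi\cdot\tilde\Xi$ gives (3.2). □

In differential form, the first-order adjoint equation reads

$$dp=-\Big(b_x^Tp+\sum_j(\sigma_x^j)^Tq^j\Big)dt-\gamma\,dA+q\,dB+\Phi^{-T}dM^\perp .$$

Let $\mathcal H_s$ be the Hessian at $X_s$ of $\xi\mapsto p_s\cdot b(\xi,\bar u_s)+\operatorname{Tr}[q_s^T\sigma(\xi,\bar u_s)]$. Treating $\tau$ as a terminal time in Peng's formula would give

$$
P^0_t=\mathbb E\Big[1_{\{\tau>t\}}e^{-\lambda\tau}\Phi_{t,\tau}^TD^2g(X_\tau)\Phi_{t,\tau}+\int_t^\infty\Phi_{t,s}^T\mathcal H_s\Phi_{t,s}\,ds\,\Big|\,\mathcal F_t\Big].
$$

We add the excursion term and set

$$
(3.3)\qquad P^\pm_t=P^0_t+\mathbb E\Big[\sum_{(s,s')\in\mathcal E}\kappa^\pm_{s'}\,(v_{t,s'}-v_{t,s})^{\otimes2}\,\Big|\,\mathcal F_t\Big],
$$

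taking progressive versions. Finally, let $m_t=\mathbb E[Y_\infty1_{\{\tau>t\}}\mid\mathcal F_t]$. For $u\in U$ and $S\in\mathbb R^{n\times n}$, write $\sigma^u_t=\sigma(X_t,u)$ and

$$
\begin{aligned}
\mathcal K^\pm_t(u,S)={}&b(X_t,u)\cdot p_t+\operatorname{Tr}\Big[q_t^T\big(\sigma_t^uS^T-\tfrac12\bar\sigma_tSS^T\big)\Big]-\lambda m_t\\
&+\tfrac12\operatorname{Tr}\big[(\sigma_t^u-\bar\sigma_tS)^TP^\pm_t(\sigma_t^u-\bar\sigma_tS)\big].
\end{aligned}
$$

### 3.3. Main result

**Theorem 3.3 (Maximum principle).** *Assume (H1)–(H2), $y>0$ and $y\ge g(x)$. Let $\bar u$ be an optimal control for (1.1) that satisfies (H3). Then $P^+$ is finite and, $dt\otimes\mathbb P$-a.e., for all $u\in U$,*

$$
(3.4)\qquad\big(b(X_t,u)-b(X_t,\bar u_t)\big)\cdot p_t+\operatorname{Tr}\big[q_t^T(\sigma_t^u-\bar\sigma_t)\big]+\tfrac12\operatorname{Tr}\big[(\sigma_t^u-\bar\sigma_t)^TP_t^+(\sigma_t^u-\bar\sigma_t)\big]\ge0 .
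$$

*More generally, $dt\otimes\mathbb P$-a.e.,*

$$
(3.5)\qquad\mathcal K_t^+(u,S)\ge\mathcal K^+_t(\bar u_t,I)=0\qquad\text{for all }u\in U,\ S\in\mathbb R^{n\times n}.
$$

Inequality (3.4) is the case $S=I$ of (3.5). The other values of $S$ connect the principle with the equation $\lambda\vartheta+H=0$ of [13], where

$$
H(x,y,p,r,\Gamma)=\sup_{u\in U}\Big(-b(x,u)\cdot p-\tfrac12\operatorname{Tr}[\sigma\sigma^T(x,u)\Gamma]\Big)-\lambda yr .
$$

For smooth costs, relations between adjoint processes and the HJB equation are discussed in [23, Chapter 5].

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, put*

$$w_t=\mathbb E[Y_\infty\mid\mathcal F_t],\qquad Q=P^+\bar\sigma-q,\qquad\Gamma=P^+-Q(Q^T\bar\sigma)^\dagger Q^T,$$

*where $\dagger$ denotes the pseudo-inverse. Then, $dt\otimes\mathbb P$-a.e.,*

$$\lambda w_t+H(X_t,Y_t,p_t,r_t,\Gamma_t)=0,$$

*and the supremum in $H$ is attained at $\bar u_t$. Moreover, $r_t=0$ whenever $G_t=Y_t$.*

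*Proof.* Expanding the definition gives

$$
\mathcal K^+(u,S)=b(X,u)\cdot p+\tfrac12\operatorname{Tr}[(\sigma^u)^TP^+\sigma^u]-\lambda m-\operatorname{Tr}[S^TQ^T\sigma^u]+\tfrac12\operatorname{Tr}[S^TQ^T\bar\sigma S].
$$

For $u=\bar u_t$ this is minimal at $S=I$, so $Q^T\bar\sigma$ is symmetric and nonnegative. For every $u$ it is bounded below in $S$, so its minimum equals

$$b(X,u)\cdot p+\tfrac12\operatorname{Tr}[(\sigma^u)^T\Gamma\sigma^u]-\lambda m .$$

By (3.5), this quantity is nonnegative and vanishes at $\bar u_t$. We conclude with $m_t=w_t-Y_tr_t$ and Lemma 3.1(c). □

## 4. Second variation of the expected maximum

In this section $\bar u$ satisfies (H3) but need not be optimal. Itô processes are driven by $(B,B')$, and their *coefficients* are their drift and diffusion coefficients.

**Theorem 4.1.** *Let $V^\varepsilon$ and $V$ be Itô processes starting from $0$. Suppose that their coefficients are uniformly moderate, and that those of $V^\varepsilon$ converge to those of $V$ in $dt\otimes\mathbb P$-measure on bounded intervals. Put*

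$$G^\varepsilon=G+\varepsilon V^\varepsilon,\qquad Y^\varepsilon_t=y\vee\max_{s\le t}G^\varepsilon_s,\qquad\zeta^\varepsilon=\sup\{t:G^\varepsilon_t\ge y/2\},$$

*and assume $\sup_\varepsilon\mathbb Ee^{k\zeta^\varepsilon}<\infty$ for all $k$. Then $\mathcal R_\varepsilon:=\mathbb E[Y^\varepsilon_\infty-Y_\infty-\varepsilon V_\tau^\varepsilon]$ satisfies*

$$
\mathbb E\sum_{(s,s')\in\mathcal E}\kappa^-_{s'}(V_{s'}-V_s)^2\le\liminf_{\varepsilon\downarrow0}\frac{2\mathcal R_\varepsilon}{\varepsilon^2}\le\limsup_{\varepsilon\downarrow0}\frac{2\mathcal R_\varepsilon}{\varepsilon^2}\le\mathbb E\sum_{(s,s')\in\mathcal E}\kappa^+_{s'}(V_{s'}-V_s)^2<\infty .
$$

The expansion is exact when $\kappa^+=\kappa^-$ at the right ends of excursions. The proof needs two lemmas.

**Lemma 4.2.** *Almost surely, $\kappa^-dY\le dA\le\kappa^+dY$.*

*Proof.* Fix a rational $c\ge0$ and let $R=cZ-r$. By Lemma 3.1(c), both $R$ and its left limits vanish on $\mathcal Z$.

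For any nonnegative semimartingale $R'$, the Meyer-Tanaka formula shows that $\int1_{\{R'_{s-}=0\}}dR'_s$ is nondecreasing [18, Chapter IV]. Apply this to the positive and negative parts $R^\pm$ of $R$. The processes $C^\pm=\int1_{\mathcal Z}\,dR^\pm$ are then nondecreasing. They are continuous, because $R$ does not jump on $\mathcal Z$.

Thus $\int1_{\mathcal Z}\,dR$ is continuous and of finite variation, so it equals the finite variation part of its canonical decomposition. The drift of $G$ does not contribute, by Lemma 3.1(a). Hence

$$dC^+-dC^-=c\,dY-dA .$$

On the open set $\{\kappa^+<c\}$ we have $R^-=0$. By the local character of stochastic integrals, applied on rational intervals, $dC^-=0$ there. Hence $dA\le c\,dY$ on $\{\kappa^+<c\}$. In the same way $dA\ge c\,dY$ on $\{\kappa^->c\}$. Letting $c$ range over the rationals proves the lemma. □

**Lemma 4.3.** *Let $V$ be an Itô process with moderate coefficients, and let $D_t=V_{\ell(t)}-V_t$. For each $t$, almost surely,*

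$$
(4.1)\qquad\sum_{(s,s')\in\mathcal E,\ s'\le t}(V_{s'}-V_s)^2+D_t^2=\langle V\rangle_t-2\int_0^tD\,dV .
$$

*Proof.* For $0\le j\le2^i$ let $t_j=jt2^{-i}$ and $\theta_j=t\wedge\inf\{s\ge t_j:Z_s=0\}$. For $j\ge1$, the event

$$\Omega_j=\{Z_{t_j}>0,\ \ell(t_j)\ge t_{j-1}\}\in\mathcal F_{t_j}$$

says that $t_j$ is the first grid point in a component of $\{s\in(0,t]:Z_s>0\}$. On $\Omega_j$, Itô's formula gives

$$\int_{t_j}^{\theta_j}\big(d\langle V\rangle-2D\,dV\big)=(V_{\theta_j}-V_{\ell(t_j)})^2-D_{t_j}^2 .$$

Multiply by $1_{\Omega_j}$, sum over $j$, and let $i\to\infty$. The intervals of integration are disjoint, and their union increases to a subset of $[0,t]$ of full measure. The left side therefore tends in probability to the right side of (4.1). The sum of the first squares increases to the left side of (4.1).

It remains to treat the terms $D_{t_j}^2$. On $\Omega_j$, $|D_{t_j}|$ is at most the oscillation of $V$ on $[t_{j-1},t_j]$, whose fourth moment is $O(4^{-i})$. Hence

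$$
\mathbb E\sum_j1_{\Omega_j}D_{t_j}^2\le C2^{-i}\sum_j\mathbb P(\Omega_j)^{1/2}\le C\Big(2^{-i}\sum_j\mathbb P(\Omega_j)\Big)^{1/2}.
$$

This tends to zero, because on $\Omega_j$ the interval $[t_{j-1},t_j]$ meets the closed null set $\mathcal Z\cup\{0\}$. □

*Proof of Theorem 4.1.* **Step 1: an exact formula.** Let $Z^\varepsilon=Y^\varepsilon-G^\varepsilon$. Considering the cases $\tau=0$ and $\tau>0$ separately, we find

$$Y_\infty^\varepsilon-Y_\infty-\varepsilon V_\tau^\varepsilon=Z_\tau^\varepsilon1_{\{\tau>0\}}+\int_0^\infty1_{\{\tau\le t\}}\,dY_t^\varepsilon .$$

The processes $Z^\varepsilon$ and $Y^\varepsilon$ are continuous and adapted, so

$$\mathcal R_\varepsilon=\mathbb E\int Z^\varepsilon dA+\mathbb E\int r\,dY^\varepsilon .$$

Introduce the nonnegative random measure $\nu^\varepsilon=2\varepsilon^{-2}(Z^\varepsilon dY+Z\,dY^\varepsilon)$. Lemma 4.2 and (3.1) give

$$
(4.2)\qquad\mathbb E\int\kappa^-d\nu^\varepsilon\le\frac{2\mathcal R_\varepsilon}{\varepsilon^2}\le\mathbb E\int\kappa^+d\nu^\varepsilon .
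$$

**Step 2: bounds on $\nu^\varepsilon$.** Let

$$D^\varepsilon=\frac{Z^\varepsilon-Z}{\varepsilon}=\frac{Y^\varepsilon-Y}{\varepsilon}-V^\varepsilon .$$

Then $|D_t^\varepsilon|\le2\sup_{s\le t}|V_s^\varepsilon|$. Since $Z\,dY=Z^\varepsilon dY^\varepsilon=0$, Itô's formula for $(D^\varepsilon)^2$ reads

$$
(4.3)\qquad\nu^\varepsilon([0,t])+(D_t^\varepsilon)^2=\langle V^\varepsilon\rangle_t-2\int_0^tD^\varepsilon dV^\varepsilon .
$$

Thus $t\mapsto\nu^\varepsilon([0,t])$ is uniformly moderate. The measure $\nu^\varepsilon$ is carried by $[0,\zeta\vee\zeta^\varepsilon]$, so by (2.1) its total mass is bounded in every $L^k$.

By Lemma 3.1(c) and Hölder's inequality, the variables $\Lambda\,\nu^\varepsilon([0,\infty))$ are uniformly integrable. In particular, the contribution of $(T,\infty)$ to the integrals in (4.2) tends to zero as $T\to\infty$, uniformly in $\varepsilon$.

**Step 3: passage to the limit.** From any sequence $\varepsilon\to0$, extract a subsequence along which $V^\varepsilon\to V$ locally uniformly, almost surely. If $Z_t>0$, Lemma 3.1(b) implies $(Y_t^\varepsilon-Y_t)/\varepsilon\to V_{\ell(t)}$, that is, $D_t^\varepsilon\to D_t$. By Lemma 3.1(a), this convergence holds $dt\otimes\mathbb P$-a.e. The right side of (4.3) therefore converges in probability to that of (4.1).

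Choose a countable dense set $\mathcal T$ of times with $\mathbb P(Z_t=0)=0$. Along a further subsequence, almost surely,

$$\nu^\varepsilon([0,t])\to\nu([0,t])\quad\text{for all }t\in\mathcal T,\qquad\nu:=\sum_{(s,s')\in\mathcal E}(V_{s'}-V_s)^2\delta_{s'} .$$

So $\nu^\varepsilon\to\nu$ weakly on $[0,T]$ for $T\in\mathcal T$, and the mass of $\nu$ has all moments. Semicontinuity of $\kappa^\pm$ gives

$$
\limsup\int_{[0,T]}\kappa^+d\nu^\varepsilon\le\int_{[0,T]}\kappa^+d\nu,\qquad\liminf\int_{[0,T]}\kappa^-d\nu^\varepsilon\ge\int_{[0,T]}\kappa^-d\nu .
$$

Step 2 allows us to take expectations and let $T\to\infty$. The theorem follows from (4.2). □

## 5. Proof of the maximum principle

### 5.1. Finiteness of the second-order adjoint

The process $N=\Phi^T\gamma$ is an Itô process with moderate coefficients, because $g\in C^3$. All intervals of $\mathcal E$ end by time $\zeta$. By (4.1) and (2.1), the variable

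$$\Sigma=\sum_{(s,s')\in\mathcal E}|N_{s'}-N_s|^2+\sup_{s\le\zeta}|N_s|^2$$

has all moments. At most one interval satisfies $s\le t<s'$, so the sum in (3.3) has norm at most $\Lambda|\Phi_t^{-1}|^2\Sigma$. Together with Lemma 3.2, this shows that $P^\pm_t$ is bounded in some $L^k$ with $k>1$, locally uniformly in $t$.

### 5.2. The variations

Fix $u\in U$ and $S\in\mathbb R^{n\times n}$. Let $\alpha$ and $\beta$ be progressive processes on the original space, with values in $[-1,1]$ and $\{0,1\}$ respectively, both vanishing after a deterministic time $T$. For $0<\varepsilon\le1/2$ define

$$
d\begin{pmatrix}W\\W'\end{pmatrix}=\exp\left(\varepsilon\beta_t\begin{pmatrix}0&-S\\S^T&0\end{pmatrix}\right)d\begin{pmatrix}B\\B'\end{pmatrix}.
$$

The matrix exponential is orthogonal, so $(W,W')$ is a Brownian motion. Let $X^\varepsilon_0=x$ and

$$
\begin{aligned}
dX^\varepsilon={}&\big[(1+\varepsilon^2\alpha)\,b(X^\varepsilon,\bar u)+\varepsilon^2\beta\,b(X^\varepsilon,u)\big]dt\\
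&+\sqrt{1+\varepsilon^2\alpha}\;\sigma(X^\varepsilon,\bar u)\,dW+\varepsilon\beta\,\sigma(X^\varepsilon,u)\,dW' .
\end{aligned}
$$

Set

$$c_t=\int_0^t(\alpha+\beta)\,ds,\qquad G_t^\varepsilon=e^{-\lambda(t+\varepsilon^2c_t)}g(X_t^\varepsilon),\qquad J^\varepsilon=\mathbb E\Big[y\vee\sup_tG_t^\varepsilon\Big].$$

In the clock $t+\varepsilon^2c_t$, the process $X^\varepsilon$ is a relaxed trajectory. It gives $\bar u$ and $u$ weights proportional to $1+\varepsilon^2\alpha$ and $\varepsilon^2\beta$. Lemma 2.1 therefore yields

$$(5.1)\qquad J^\varepsilon\ge\vartheta(x,y).$$

Since $|\varepsilon^2c|\le T$, the same lemma gives the condition on $\zeta^\varepsilon$ in Theorem 4.1.

**Proposition 5.1.** *Let $\bar u$ be any control satisfying (H3), and put*

$$\mathcal I^\pm=\mathbb E\int_0^T\big[\alpha_t\mathcal K_t^\pm(\bar u_t,I)+\beta_t\mathcal K_t^\pm(u,S)\big]\,dt .$$

*Then*

$$\mathcal I^-\le\liminf_{\varepsilon\downarrow0}\frac{J^\varepsilon-J(\bar u)}{\varepsilon^2}\le\limsup_{\varepsilon\downarrow0}\frac{J^\varepsilon-J(\bar u)}{\varepsilon^2}\le\mathcal I^+ .$$

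*Proof.* **Step 1: the state.** Expanding the exponential gives

$$
dX^\varepsilon=\big[b(\cdot,\bar u)+\varepsilon^2f\big]dt+\big[\sigma(\cdot,\bar u)+\varepsilon^2h\big]dB+\varepsilon\Delta\,dB'+\varepsilon^3R^\varepsilon\,d(B,B').
$$

All coefficients are evaluated at $X^\varepsilon$, the remainder satisfies $|R^\varepsilon(\xi)|\le C(1+|\xi|)$, and

$$
\begin{aligned}
f&=\alpha\,b(\cdot,\bar u)+\beta\,b(\cdot,u),\\
h&=\tfrac\alpha2\sigma(\cdot,\bar u)+\beta\big(\sigma(\cdot,u)S^T-\tfrac12\sigma(\cdot,\bar u)SS^T\big),\\
\Delta&=\beta\big(\sigma(\cdot,u)-\sigma(\cdot,\bar u)S\big).
\end{aligned}
$$

We write $f_t,h_t,\Delta_t$ for the values at $X_t$. By the Burkholder-Davis-Gundy and Gronwall inequalities, $\eta^\varepsilon=(X^\varepsilon-X)/\varepsilon$ is uniformly moderate. It converges, locally uniformly in time and in every $L^k$, to the solution of

$$d\eta=b_x\eta\,dt+\sum_j\sigma_x^j\eta\,dB^j+\Delta_t\,dB',\qquad\eta_0=0 .$$

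This solution is

$$(5.2)\qquad\eta_s=\Phi_s\int_0^s\Phi_t^{-1}\Delta_t\,dB'_t .$$

Let $V^\varepsilon=(G^\varepsilon-G)/\varepsilon$. By Itô's formula, its $dB'$ coefficient is $e^{-\lambda t}Dg(X^\varepsilon)^T\Delta(X^\varepsilon)$, up to $\varepsilon$ times a uniformly moderate process. Up to errors of the same kind, its other coefficients are difference quotients between $X^\varepsilon$ and $X$ of $C^1$ functions whose derivatives have polynomial growth. Hence Theorem 4.1 applies, with $V=\gamma\cdot\eta$, and

$$(5.3)\qquad J^\varepsilon-J(\bar u)=\mathbb E[G_\tau^\varepsilon-G_\tau]+\mathcal R_\varepsilon .$$

**Step 2: the value at time $\tau$.** By Taylor's formula and (2.1), in $L^1$,

$$
G_\tau^\varepsilon-G_\tau=\gamma_\tau\cdot(X_\tau^\varepsilon-X_\tau)+\varepsilon^2\Big(\tfrac12e^{-\lambda\tau}\eta_\tau^TD^2g(X_\tau)\eta_\tau-\lambda c_\tau G_\tau\Big)+o(\varepsilon^2).
$$

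Since $G_\tau=Y_\infty$ on $\{\tau>0\}$, we have $\mathbb E[c_\tau G_\tau]=\mathbb E\int_0^T(\alpha+\beta)\,m\,dt$.

Apply (3.2) to $\Xi=X^\varepsilon-X$. The corresponding processes $\varepsilon^{-2}F$ and $\varepsilon^{-2}H$ are uniformly moderate. They converge in measure to $f_t+\frac12b_{xx}(\eta,\eta)$ and $h_t+\frac12\sigma_{xx}(\eta,\eta)$. The decay of $p$ and $q$ allows passage to the limit, and we obtain

$$
(5.4)\qquad
\begin{aligned}
\lim_{\varepsilon\downarrow0}\frac{\mathbb E[G_\tau^\varepsilon-G_\tau]}{\varepsilon^2}={}&\mathbb E\int_0^T\big(p\cdot f+\operatorname{Tr}[q^Th]-\lambda(\alpha+\beta)m\big)\,dt\\
&+\tfrac12\mathbb E\Big[e^{-\lambda\tau}\eta_\tau^TD^2g(X_\tau)\eta_\tau+\int_0^\infty\eta_s^T\mathcal H_s\eta_s\,ds\Big].
\end{aligned}
$$

**Step 3: the quadratic terms.** Condition on the $\sigma$-field $\mathcal F$ of the original space. This fixes $\tau$, $\mathcal E$, $\kappa^\pm$, $\mathcal H$, $\Phi$ and $\Delta$, and turns (5.2) into a Wiener integral. Thus

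$$
\mathbb E[\eta_s\eta_s^T\mid\mathcal F]=\int_0^s\Phi_{t,s}\Delta_t\Delta_t^T\Phi_{t,s}^T\,dt,\qquad\mathbb E[(V_{s'}-V_s)^2\mid\mathcal F]=\int_0^T|\Delta_t^T(v_{t,s'}-v_{t,s})|^2dt .
$$

These identities also hold for $\mathcal F$-measurable times $s,s'$.

Add the second line of (5.4) to $\frac12\mathbb E\sum\kappa^\pm_{s'}(V_{s'}-V_s)^2$. By Fubini's theorem and conditioning on $\mathcal F_t$, the result is

$$\tfrac12\mathbb E\int_0^T\operatorname{Tr}[\Delta_t^TP_t^\pm\Delta_t]\,dt .$$

Adding the first line of (5.4) gives $\mathcal I^\pm$. The proposition follows from (5.3) and Theorem 4.1. □

*Proof of Theorem 3.3.* If $\bar u$ is optimal, (5.1) and Proposition 5.1 give $\mathcal I^+\ge0$. Taking $\beta=0$ and $\alpha$ arbitrary yields $\mathcal K_t^+(\bar u_t,I)=0$ almost everywhere. Taking $\alpha=0$ and $\beta_t=1_{\{t\le T,\ \mathcal K_t^+(u,S)<0\}}$ yields $\mathcal K_t^+(u,S)\ge0$ almost everywhere. We apply this to a countable dense set of pairs $(u,S)$. Continuity in $(u,S)$ gives (3.5), and hence (3.4). □

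## 6. Two examples

### 6.1. The excursion term is needed in full

Let $d=n=1$, $U=\{-1,1\}$, $b=0$, $\sigma(x,u)=u$ and $g(x)=x$. Conditions (H1)–(H3) hold. Every relaxed trajectory is a Brownian motion, so $\bar u\equiv1$ is optimal and $J^\varepsilon=J(\bar u)$ for all the variations above. Here $P^0=0$.

We have $r_t=\phi(X_t,e^{\lambda t}Y_t)$, where

$$\phi(\xi,z)=\mathbb P(\xi+B_s\le ze^{\lambda s}\text{ for all }s\ge0).$$

The function $(t,\xi)\mapsto\phi(\xi,e^{\lambda t})$ is a bounded solution of the backward heat equation in $\{\xi<e^{\lambda t}\}$. It vanishes continuously on the smooth boundary, so it is smooth up to that boundary. Hence $r/Z$ extends continuously to $\mathcal Z$, and $\kappa^+=\kappa^-$.

Proposition 5.1 now gives $\mathcal K^+_t(u,S)=0$ for all $(u,S)$. The choices $(1,1)$ and $(1,0)$ yield

$$P_t^+=q_t=2\lambda m_t>0 .$$

If the term (1.2) is multiplied by a constant $\theta$, inequality (3.4) at $u=-1$ becomes $2(\theta-1)q_t\ge0$. This is false for every $\theta<1$. In particular, Peng's inequality fails with the classical adjoint $P^0$.

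### 6.2. Transversality cannot be omitted

Let $d=3$, $n=1$, $U=[-1,1]$, $x=0$ and $y=1/2$. Choose smooth compactly supported functions as follows:

- $0\le\psi\le1$, not identically zero, with support in $[0,1]$;
- $0\le\varphi\le1$, with support in $[-\frac12,\frac12]$, equal to $1$ only at $0$;
- $\iota(z)=z$ on $[-1,1]$.

For $\delta\in(0,1]$ consider

$$dX^1=dt,\qquad dX^2=u\,\psi(X^1)^2\,dB,\qquad dX^3=-\delta|u|^{3/2}\psi(X^1)^3\,dt,$$

with the cost function

$$g(\xi)=e^{\lambda\xi_1}\Big[\varphi(\xi_1-2)\big(1+\iota(\xi_3)+\tanh\xi_2\big)+\varphi(\xi_1-3)\big(1+\iota(\xi_3)-\tanh\xi_2\big)\Big].$$

Conditions (H1)–(H2) hold, and $J(0)=1$. For any control put $M=X^2_1$. Then

$$J(u)\ge\mathbb E[G_2\vee G_3]=1+\mathbb E\tanh|M|-\delta\,\mathbb E\int_0^1|u_t\psi(t)^2|^{3/2}dt .$$

By the Jensen, Burkholder-Davis-Gundy and Doob inequalities, the last expectation is at most $C\,\mathbb E|M|^{3/2}$.

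Let $\Omega'$ be the event that $|X^2|$ reaches $3$. The increment of $X^2$ after that time is centered, with conditional variance at most one. Therefore

$$\mathbb E\big[|M|^{3/2}1_{\Omega'}\big]\le10^{3/4}\,\mathbb P(\Omega'),\qquad\mathbb P(\Omega')\le\tfrac43\,\mathbb P(|M|\ge1).$$

Since $|M|\le3$ outside $\Omega'$, we get $\mathbb E|M|^{3/2}\le C\,\mathbb E\tanh|M|$. Thus $\bar u\equiv0$ is optimal when $\delta$ is small.

For this control $\Phi=I$, and the maximum is attained exactly at times $2$ and $3$. The third component of $\gamma$ equals $1$ at both times. Hence the third component of $p_t$ equals $1$ for $t<1$, even if $\tau$ is replaced by a random choice between the two times.

Suppose that (3.4) held with some finite matrix $P_t$ in place of $P_t^+$. Averaging the inequalities for $u$ and $-u$ would give

$$-\delta|u|^{3/2}\psi(t)^3+\tfrac12u^2\psi(t)^4(P_t)_{22}\ge0 .$$

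This fails for small $u\ne0$ wherever $\psi(t)>0$.

## 7. Conclusions

We have proved a maximum principle for problem (1.1) with $y>0$ under (H1)–(H3), allowing a controlled degenerate diffusion and a nonconvex control set. The curvature of the expected maximum enters through the excursions below the running maximum. Their weights are determined by the conditional probability that the current maximum is the final one.

The argument does not cover $y\le0$, finite horizons, or coefficients that depend on the running maximum. We also do not know whether $\kappa^+$ and $\kappa^-$ always agree at the ends of excursions of an optimal trajectory. If they do, the expansion in Proposition 5.1 is exact for every optimal control satisfying (H3).
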